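# Exchanging precision for convergence in mixed-precision multilevel solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid reduces the energy error of a discrete elliptic problem with $n$ unknowns by a factor $2^{-k}$ in $O(nk)$ operations. This paper shows that the linear dependence on $k$ is not necessary. We treat nearest-neighbor diffusion matrices on square and cubic grids with Dirichlet conditions, arbitrarily rough coefficients of bounded contrast, and arbitrary right-hand sides. In two dimensions we construct, for every $t$, a multilevel cycle with convergence factor $2^{-t}$ that costs $O(n)$ operations, with a constant independent of $t$. It needs $O(t^2+\log n)$ bits of precision in general and $O(t+\log n)$ bits for five-point conductance matrices. For the latter, after a setup of $O(nk\log^4k)$ operations, every right-hand side is solved to $k$ bits in $O(n)$ operations on numbers of $O(k+\log n)$ bits. With this word length and the setup included, the total cost for the whole class is $O(n\sqrt k\log^2k)$ in two dimensions and $O(nk^{1-c_1})$ in three, for an absolute constant $c_1>0$. The counts refer to floating point operations, and the analysis covers rounding errors in both the setup and the cycles.

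## 1. Introduction

Mixed-precision solvers are usually designed to make each operation cheaper. An inner solver runs in low precision, and an outer iterative refinement loop recovers the remaining digits. The number of operations stays the same, because a conventional inner solver gains a fixed number of bits per call however accurately it is executed. We ask whether the exchange also works in the other direction: can an inner solver use more precision to gain more bits from the same number of operations?

The question comes from the theory of McCormick, Benzaken, and Tamstorf [19], extended in [20, 24]. They show that refinement with a V-cycle converges in energy to a limiting accuracy of order $\kappa^{1/2}\varepsilon$, where $\kappa$ is the condition number and $\varepsilon$ is the working unit roundoff. The inner solver enters only through its convergence factor. Gaining $k$ bits with V-cycles takes $O(nk)$ operations.

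Full multigrid needs only $O(n)$ operations [19], and its storage can be reduced to $O(n)$ bits [3]. However, it stops at discretization accuracy, and it requires coarse-grid solutions to approximate fine-grid solutions at an algebraic rate. For standard grids this fails when the right-hand side is oscillatory or the coefficients are rough [1]. The bound for an error $n^{-q}$ then reverts to $O(n\log n)$. For general systems accessed only through matrix-vector products, a cost proportional to $k$ is unavoidable [9].

We improve the $O(nk)$ bound for the diffusion matrices on square and cubic grids specified in (A1)–(A3) below. Their contrast is bounded, but no smoothness is assumed. Theorem 7.1 provides a cycle with energy convergence factor $2^{-t}$, uniformly in $n$, at the following costs.

| Matrix | One cycle | Setup | Bits of precision |
|---|---|---|---|
| $d=2$, marchable | $O(n)$ | $O(nt\log^4t)$ | $O(t+\log n)$ |
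| $d=2$ | $O(n)$ | $O(nt\log^4t)$ | $O(t^2+\log n)$ |
| $d=3$ | $O(nt^{2/3})$ | $O(nt^{c_0})$ | $O(t^{c_0}+\log n)$ |

Here $c_0$ is an absolute constant. *Marchable* means that an extreme entry of the stencil is bounded away from zero, as it is for five-point conductance matrices and for bilinear elements with a scalar coefficient.

Taking $t=k$ in the first row solves every right-hand side to $k$ bits for the price of a bounded number of residual evaluations. Balancing the setup against the cycles gives the totals in Theorem 8.1. For an error $n^{-q}$ with fixed $q$, these are
$$
O\big(n\sqrt{\log n}\,(\log\log n)^2\big)\quad(d=2),\qquad O\big(n\log^{1-c_1}n\big)\quad(d=3)
$$
operations on $O(\log n)$-bit numbers, starting from the entries of the matrix. We know of no earlier $o(n\log n)$ bound for this task.

The closest earlier work concerns direct solvers. Marching solves planar grid problems in $O(n)$ operations after preprocessing, but it loses a number of bits proportional to the side of the grid. Restricting it to subdomains is a classical remedy [2, 23]. Rank-structured elimination [15, 26] compresses the resulting interface matrices. If the ranks are at most $r$, the planar method of [26] has setup cost $O(nr)$ and solution cost $O(n\log r)$. These costs suggest a square-root tradeoff, but proving one requires a convergence factor $2^{-cr}$ that holds uniformly in $n$, even when $r\ll\log n$. For rough coefficients, ranks $O(t^{d+1})$ at $t$ bits were obtained in [5, 6] and improved to $O(t^d)$ in [18]. We need, and prove, the bound $O(t^{d-1})$. In three dimensions even this is insufficient, since applying a dense interface matrix on a box of side $t$ already costs order $t$ per unknown.

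Our cycle combines exact but unstable solvers on small boxes with a stable iteration on the interfaces. Several ingredients are borrowed. The rank bound uses the determinant argument by which Colding and Minicozzi [8] and Li [17] count harmonic functions. The compression is an $\mathcal H^2$ construction [13], corrected to preserve constants as in [4]. The interface iteration is a version of Kiełbasiński's cascade of refinements [16], started from the preconditioner of [7, 25]. In three dimensions we use the block Krylov inversion of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [11], which also underlies [22], and apply it to the shooting matrix produced by marching.

Section 2 collects the floating point estimates, and Section 3 states the assumptions and recalls iterative refinement. The cycle is described in Section 4, and its local components are constructed in Sections 5 and 6. Sections 7 and 8 contain the two main theorems. Section 9 concludes.

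## 2. Floating Point Estimates

Arithmetic with $p$ bits means the standard model with unit roundoff $2^{-p}$, in which
$$
\mathrm{fl}(x\circ y)=x\circ y+\delta\,\mathrm{fl}(x\circ y),\qquad|\delta|\le2^{-p}.
\tag{2.1}
$$
The four basic operations, square roots, and comparisons each count as one operation. As in [19], we ignore overflow and underflow and regard the given matrix and right-hand side as exact. The Euclidean norm is $\|\cdot\|$, and $\|v\|_A=\|A^{1/2}v\|$. Logarithms are to base two.

We use the following facts about Householder QR [14, Ch. 19], where "small" means at most $2^{-p}$ times a fixed polynomial in the dimensions. After any number of steps applied to $W$, the computed matrix is $\Theta^T(W+\Delta)$, where $\Theta$ is exactly orthogonal and each column of $\Delta$ is small relative to that of $W$. The explicitly formed factor differs from $\Theta$ by a small amount. An inverse computed through QR has relative error at most a small multiple of the condition number, provided this bound is below $1/2$.

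A *linear circuit* is a fixed sequence of additions, subtractions, and multiplications by stored constants. Its *nodes* are the inputs and all computed values, and its *size* is the number of nodes. It has *gain* at most $g\ge1$ if adding $1$ to any node changes every later node by at most $g$ in exact arithmetic.

Two bounds follow from the definition. A circuit of $D$ stages, each forming linear combinations of at most $w$ earlier values with coefficients bounded by $a\ge1$, has gain at most $(aw)^D$. Connecting circuits of gains $g_1$ and $g_2$ through $m$ values gives gain at most $mg_1g_2$.

**Lemma 2.1.** *Rounding in a circuit.* Let a circuit of size $z$ and gain $g$ be run on an input $f$ with $p$ bits, using constants with absolute errors at most $\xi$. If $2^{-p}\le\xi\le1/(4zg)$, then every output has error at most $4z^2g^2\xi\|f\|_\infty$.

*Proof.* Let $V$ be the largest magnitude of a computed node. By (2.1), each node introduces an error of at most $2\xi V$. The accumulated error at any node is therefore at most $2zg\xi V\le V/2$. Exact node values are at most $zg\|f\|_\infty$, so $V\le2zg\|f\|_\infty$. ∎

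## 3. Iterative Refinement

Let $d\in\{2,3\}$, let $N\ge4$ be a power of two, and put $\Omega=\{1,\dots,N-1\}^d$ and $n=|\Omega|$. Vectors on subsets of $\Omega$ are extended by zero to $\mathbb Z^d$. Let $L$ be the standard Dirichlet Laplacian, so that $\langle Lv,v\rangle$ is the sum of the squared differences of $v$ over all lattice edges.

We solve $Ax=b$, where $A=(a_{xy})$ is symmetric and satisfies the following conditions for a known $\Lambda\ge1$.

- **(A1)** $a_{xy}=0$ if $\|x-y\|_\infty>1$.
- **(A2)** $L\preceq A\preceq\Lambda L$.
- **(A3)** $\sum_ya_{xy}=0$ for $x\in\{2,\dots,N-2\}^d$.

These hold for lattice networks with arbitrary conductances in $[1,\Lambda]$. After scaling, they also hold for linear and multilinear elements on the uniform grid for $-\nabla\cdot a\nabla$, where $a$ is any bounded, measurable, symmetric, uniformly elliptic tensor.

For $d=2$, we call $A$ *marchable* if $|a_{x,x+e}|\ge1/\Lambda$ whenever $x,x+e\in\Omega$, where either $e=(1,1)$, or $e=(0,1)$ and $A$ has a five-point stencil. Bilinear elements with a scalar coefficient are of the first kind, and conductance networks are of the second.

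Throughout, $C$ and $c$ are positive constants that depend only on $\Lambda$ and may change at each occurrence. Thus $\|A\|\le C$ and $\kappa=\kappa(A)\le CN^2$. We write $A[X,Y]$ for a submatrix.

Iterative refinement repeatedly computes $r=Ax-b$, obtains $y\approx A^{-1}r$ from an inner solver, and replaces $x$ by $x-y$. The residual is evaluated with unit roundoff $\bar\varepsilon$, and the working unit roundoff is $\varepsilon\ge\bar\varepsilon$. For our matrices, [19, Theorem 4.1] gives the following. Suppose that the computed correction always satisfies
$$
\|y-A^{-1}r\|_A\le\rho\|A^{-1}r\|_A,
\tag{3.1}
$$
with $\rho\le1/4$. There is a constant $C$ such that, if $\chi=C(\kappa^{1/2}\varepsilon+\kappa\bar\varepsilon)\le1/4$, then the iterates from $x^{(0)}=0$ satisfy
$$
\frac{\|x^{(j)}-A^{-1}b\|_A}{\|A^{-1}b\|_A}\le(\rho+\chi)^j+2\chi .
\tag{3.2}
$$
Our task is to achieve (3.1) with $\rho=2^{-t}$ at low cost.

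## 4. Multilevel Cycle

By increasing $t$ by a bounded factor, we may assume that $t=2^J$ exceeds a sufficiently large constant. Define two lengths $s\le\sigma$ by rounding up to powers of two:
$$
s=t,\quad\sigma\approx t\log t\quad(d=2),\qquad\qquad s=\sigma\approx t^{4/3}\quad(d=3).
\tag{4.1}
$$
Since $\sigma\le t^2$, every expression $C\sigma^C$ below is at most $2^t$. If $N\le s$, the cycle is simply the box solver of Lemma 6.2. If $s<N\le\sigma$, we replace $\sigma$ by $N$, and the interface defined next is empty.

The *interface* $\Gamma$ consists of the points of $\Omega$ with a coordinate divisible by $\sigma$, so $|\Gamma|\le Cn/\sigma$. Its complement consists of mutually uncoupled open cubes $Q$, called *blocks*. Let $\partial Q$ be the part of $\Gamma$ in the closure of $Q$, and let $G_Q=A[Q,Q]^{-1}$. By (A2), $\|G_Q\|\le C\sigma^2$. The Schur complement on $\Gamma$ is
$$
S=A[\Gamma,\Gamma]-\sum_QF_Q,\qquad F_Q=A[\partial Q,Q]\,G_Q\,A[Q,\partial Q].
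$$
Let $H$ extend a vector $v$ on $\Gamma$ by $-G_QA[Q,\partial Q]v$ in each block. Block elimination gives
$$
H^TAH=S,\qquad A^{-1}=\sum_QG_Q+HS^{-1}H^T.
\tag{4.2}
$$

An error of size $2^{-t}$ in $F_Q$ can overwhelm the small eigenvalues of $S$ when $t\ll\log n$. We prevent this by treating constants exactly. Call $Q$ *interior* if its closure misses the boundary of $[0,N]^d$. Define a vector on $\partial Q$ by $m_Q=\mathbf 1/|\partial Q|$ for interior blocks and $m_Q=0$ otherwise, and put $\Pi_Q=\mathbf 1m_Q^T$. For interior blocks, (A3) gives
$$
-G_QA[Q,\partial Q]\mathbf 1=\mathbf 1,\qquad F_Q\mathbf 1=-A[\partial Q,Q]\mathbf 1.
\tag{4.3}
$$
Hence $F_Q\Pi_Q$ is known without solving anything.

Section 6 constructs approximations $\widetilde G_Q$ to $G_Q$ and symmetric approximations $F_{Q,i}$ to $F_Q$ for $0\le i\le J$. The latter are accurate to at least $2^i$ bits. Define
$$
S_i=A[\Gamma,\Gamma]-\sum_Q\Big((I-\Pi_Q)F_{Q,i}(I-\Pi_Q)+\Pi_QF_Q+F_Q\Pi_Q-\Pi_QF_Q\Pi_Q\Big).
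\tag{4.4}
$$

Let $P_j$ be multilinear interpolation from $\Omega\cap2^j\mathbb Z^d$ to $\Omega$. The matrix $\sum_{0\le j<\log N}2^{-j(d-2)}P_jP_j^T$ is spectrally equivalent to $L^{-1}$, uniformly in $N$ [7, 21]. Let $M$ be its principal submatrix on $\Gamma$. Since $S^{-1}=A^{-1}[\Gamma,\Gamma]$,
$$
cS^{-1}\preceq M\preceq CS^{-1}.
\tag{4.5}
$$
For $2^j\le\sigma$, hat functions centered off $\Gamma$ vanish on $\Gamma$. The coarser grids have $O(n/\sigma^d)$ points in total. The usual restriction and interpolation sweeps therefore apply $M$ in $Cn/\sigma$ operations. They have $O(\log n)$ stages with bounded stencils and coefficients, so their gain is at most $n^C$.

The interface solver is a W-cycle whose levels are levels of accuracy. Its damping parameter $\omega$ and step count $\nu_0$ depend only on $\Lambda$.

**Algorithm 4.1.** Interface solver $v=B_ig$.

1. If $i=0$, start from $v=0$, repeat $v\leftarrow v+\omega M(g-S_0v)$ a total of $\nu_0$ times, and return $v$.
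2. Otherwise, set $v\leftarrow B_{i-1}g$.
3. Return $v+B_{i-1}(g-S_iv)$.

**Algorithm 4.2.** Cycle $y=\mathcal C_tr$.

1. *Relax:* $y_Q\leftarrow\widetilde G_Qr_Q$ for each block.
2. *Restrict:* $g\leftarrow r_\Gamma+\sum_Q\big((\mathbf 1^Tr_Q)m_Q-(I-\Pi_Q)A[\partial Q,Q]y_Q\big)$.
3. *Solve on the interface:* $v\leftarrow B_Jg$ and $y_\Gamma\leftarrow v$.
4. *Interpolate:* $y_Q\leftarrow y_Q+(m_Q^Tv_{\partial Q})\mathbf 1-\widetilde G_QA[Q,\partial Q](I-\Pi_Q)v_{\partial Q}$ for each block.

## 5. Approximation Theory: Local Inverses

A *dyadic cube* of side $h=2^j$ is a set $K=hz+\{0,\dots,h-1\}^d$ with $z\in\mathbb Z^d$. Let $K^*$ be the union of $K$ and its $3^d-1$ neighbors of the same side. Singular values are denoted by $\varsigma_1\ge\varsigma_2\ge\cdots$.

**Lemma 5.1.** *Far-field rank.* Let $Q\subset\Omega$ and $G=A[Q,Q]^{-1}$, and let $K$ be a dyadic cube of side $h$. For every integer $q\ge1$, the matrix $G[Q\cap K,Q\setminus K^*]$ has at most $Cq^{d-1}$ singular values larger than $Ch2^{-q/2}\|G\|$.

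*Proof.* Let $\varrho(x)$ be the distance from $x$ to $K$ in the maximum norm, so that $K^*=\{\varrho\le h\}$. Consider vectors $u=Gf$ with $f$ supported in $Q\setminus K^*$. They satisfy $Au=0$ on $Q\cap K^*$, so their values on $K$ are determined by those on $\{\varrho=1\}$. The rank is therefore at most $Ch^{d-1}$, which settles the case $h<q+2$.

Otherwise, put $w=\lfloor h/(q+2)\rfloor$ and $m=(h/w)^{d-1}\le Cq^{d-1}$. Suppose that the $r$th singular value is $\mu\|G\|>0$. Letting $f$ range over the span of the first $r$ right singular vectors gives an $r$-dimensional space $\mathcal U$ of such vectors $u$, all satisfying $\|u|_K\|\ge\mu\|u\|$.

For $1\le i\le q+1$, let $\eta_i$ be $1$ where $\varrho\le iw$, be $0$ where $\varrho\ge(i+1)w$, and be linear in $\varrho$ in between. Define
$$
\Sigma_i=\{iw\le\varrho\le(i+1)w\},\qquad E_i(u)=\|\eta_iu\|_A^2 .
$$
Since $\eta_iu$ is supported in $K^*$, (A2) and the Friedrichs inequality give
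$$
ch^{-2}\mu^2\|u\|^2\le E_i(u)\le C\|u\|^2,\qquad u\in\mathcal U.
\tag{5.1}
$$
Moreover, $\langle Au,\eta_i^2u\rangle=0$, so symmetry and (A1) imply
$$
E_i(u)=-\frac12\sum_{x,y}a_{xy}\big(\eta_i(x)-\eta_i(y)\big)^2u_xu_y\le Cw^{-2}\|u|_{\Sigma_i}\|^2.
\tag{5.2}
$$

Fix $i\le q$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $E_i$ relative to $E_{i+1}$ on $\mathcal U$. For $0<\alpha\le h/w$, cover $\Sigma_i$ by disjoint lattice cubes of side $\lceil\alpha w\rceil$. At most $Cm\alpha^{1-d}(1+\alpha^{-1})$ cubes are needed. The vector $\eta_{i+1}u$ agrees with $u$ on $\Sigma_i$. If its mean vanishes on each covering cube, the Poincaré inequality gives
$$
\|u|_{\Sigma_i}\|^2\le C\alpha^2w^2E_{i+1}(u).
$$
By (5.2) and the minimax principle, there is a constant $C_*\ge1$ such that
$$
\#\{j:\lambda_j>C_*\alpha^2\}\le Cm\alpha^{1-d}(1+\alpha^{-1}).
\tag{5.3}
$$
For $\alpha>h/w$, the left side is zero if $C_*$ is large enough, by (5.2) and the Friedrichs inequality.

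Choosing $C_*\alpha^2=1/4$ shows that at most $Cm$ eigenvalues exceed $1/4$. Integrating (5.3) against $2\,d\alpha/\alpha$ over $\alpha\ge1$ gives
$$
\sum_j\max\{0,\ln(\lambda_j/C_*)\}\le Cm .
$$
Together these bounds yield $\prod_j\lambda_j\le e^{Cm}4^{-r}$. Hence, once $r\ge Cm$, the determinants in any fixed basis of $\mathcal U$ satisfy
$$
\det E_i\le2^{-r}\det E_{i+1},\qquad1\le i\le q .
$$
Multiplying these inequalities and using (5.1) gives $(ch^{-2}\mu^2)^r\le2^{-rq}$. Thus $\mu\le Ch2^{-q/2}$. ∎

Imposing the mean-value conditions on all $q$ shells at once would cost $qm\approx q^d$ dimensions. The determinant allows the exceptional subspace to change from shell to shell, which saves the factor $q$.

**Lemma 5.2.** *Compression.* Let $Q$ be a block, and let $\tau$ be a power of two with $\log\sigma\le\tau\le t$. Let $Z\subset Q$ lie in $\mu$ coordinate hyperplanes, at most $3d$ of which meet any dyadic cube of side $\tau$. Suppose that a symmetric $\widehat G$ with $\|\widehat G-G_Q[Z,Z]\|\le2^{-30t}$ is given, and that $p\ge40t$.

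Then there is a circuit of size $C\mu(\sigma\tau)^{d-1}$ and gain at most $2^t$ that applies a symmetric matrix within $2^{-10\tau}$ of $G_Q[Z,Z]$. Its constants can be computed to within $\sigma^C2^{-p}$ in $C\mu(\sigma\tau)^{d-1}|Z|$ operations with $p$ bits.

*Proof.* Consider the tree of dyadic cubes of sides $\tau,2\tau,\dots,\sigma$ that meet $Z$. It has at most $C\mu(\sigma/\tau)^{d-1}$ cubes, and each leaf contains at most $C\tau^{d-1}$ points of $Z$. Write $\widehat G_K=\widehat G[Z\cap K,Z\setminus K^*]$. For any fixed $a$, Lemma 5.1 and $\tau\ge\log\sigma$ provide $r\le C\tau^{d-1}$ such that
$$
\varsigma_{r+1}(\widehat G_K)\le\sigma^{-a}2^{-20\tau}+2^{-30t}\qquad\text{for all }K.
\tag{5.4}
$$

We construct matrices $U_K$ with at most $2r$ orthonormal columns, proceeding from the leaves upward. Let $U_K^-$ be the identity for a leaf, and otherwise the block diagonal matrix formed from the children's matrices. Apply $2r$ steps of Householder QR with column pivoting to
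$$
W_K=(U_K^-)^T\widehat G_K,
$$
recomputing column norms at each step and stopping earlier if the rows or columns are exhausted. Let $\Theta_K$ contain the corresponding leading columns of the exactly orthogonal factor from Section 2, and set $U_K=U_K^-\Theta_K$.

The array $W_K$ is assembled from the reduced arrays of the children. Only orthogonal transformations intervene, so the accumulated rounding error, including that of the current factorization, is at most $\sigma^C2^{-p}$.

To bound the truncation error we use a volume argument, as in [10]. The product of the magnitudes of the $2r$ pivots is the volume spanned by the selected columns. It is at most $(\varsigma_1\varsigma_{r+1})^r$, where the singular values are those of the perturbed $W_K$. The smallest pivot is therefore at most $(\varsigma_1\varsigma_{r+1})^{1/2}$. By the pivoting rule, every column of the trailing block has norm at most twice that pivot, where the factor two allows for rounding. Multiplication by $(U_K^-)^T$ does not increase singular values, so (5.4) gives
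$$
\big\|\big(U_K^-(U_K^-)^T-U_KU_K^T\big)\widehat G_K\big\|\le\zeta:=\sigma^C\big(\sigma^{-a/2}2^{-10\tau}+2^{-15t}\big).
$$
The exponent $C$ here does not depend on $a$, since all dimensions are at most $\sigma^d$.

For a descendant $K'$ of $K$ we have $(K')^*\subset K^*$. The differences of projections in the last display, summed over $K$ and its descendants, equal $I-U_KU_K^T$. Hence
$$
\|(I-U_KU_K^T)\widehat G_K\|\le\sigma^C\zeta.
\tag{5.5}
$$

Partition $Z\times Z$ into near and far pairs of cubes. A near pair consists of equal or neighboring leaves. A far pair consists of distinct nonneighboring cubes of equal side whose parents are neighbors. Each cube occurs in a bounded number of pairs. Keep the near blocks of $\widehat G$, and replace each far block by
$$
U_K\big(U_K^T\,\widehat G[Z\cap K,Z\cap K']\,U_{K'}\big)U_{K'}^T .
$$
The result is symmetric. By (5.5), it is within $\sigma^C\zeta+2^{-30t}$ of $G_Q[Z,Z]$. This is at most $2^{-10\tau}$ when $a$ and $t$ are large enough.

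To apply this matrix, sweep up the tree with the $\Theta_K^T$, multiply by the bracketed coupling matrices, sweep down with the $\Theta_K$, and add the near blocks. Each cube costs $C\tau^{2(d-1)}$ operations. There are $O(\log\sigma)$ stages, so the gain is at most $\sigma^{C\log\sigma}\le2^t$. The factorizations and the products that form $U_K$ and the coupling matrices cost $C\tau^{2(d-1)}|Z|$ per cube, with errors at most $\sigma^C2^{-p}$. ∎

## 6. Block Solvers

The first lemma is needed only for $d=3$. It is a variant of the construction in [11], with the block Hankel matrix replaced by a Cauchy-like matrix (cf. [12]).

**Lemma 6.1.** *Block Krylov inversion.* Let $T$ be a nonsingular rational matrix of order $\nu w$ that is applied by a circuit of size $z\ge\nu w$. Then $T^{-1}$ is applied by a circuit of size $O(\nu z+\nu w^2)$. Its additional constants are rational and can be computed from $T$ in polynomially many bit operations.

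*Proof.* Choose a permutation matrix $P$ such that all leading principal minors of $PT$ are nonzero. With identity blocks of order $w$, put
$$
D=\operatorname{diag}(d_1I,\dots,d_\nu I),\qquad W=DPTD,\qquad E=(I,\dots,I)^T .
$$
We choose positive integers $d_j$ such that $[E,WE,\dots,W^{\nu-1}E]$ and its analogue for $W^T$ are nonsingular.

Let $W_j$ and $E_j$ be the leading parts with $j$ blocks, and let $\mathcal K_j=[E_j,\dots,W_j^{j-1}E_j]$. Take $d_1=1$, and note that $\mathcal K_1=I$. If $d_1,\dots,d_{j-1}$ have been chosen successfully, then setting $d_j=0$ gives
$$
\mathcal K_j=\begin{pmatrix}E_{j-1}&W_{j-1}\mathcal K_{j-1}\\ I&0\end{pmatrix},
$$
which is nonsingular. The same holds for $W_j^T$. The product of the two determinants is thus a nonzero polynomial in $d_j$ of degree at most $4\nu^2w$. Trying $d_j=1,\dots,4\nu^2w+1$ finds a valid choice.

Now define the polynomials
$$
\pi(\lambda)=\prod_{j=1}^\nu(\lambda-j),\quad\tilde\pi(\lambda)=\prod_{i=1}^\nu(\lambda+i),\quad\ell_j=\frac{\pi}{\lambda-j},\quad\tilde\ell_i=\frac{\tilde\pi}{\lambda+i}.
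$$
Both $\{\ell_j\}$ and $\{\tilde\ell_i\}$ are bases of the polynomials of degree less than $\nu$. The matrix $U$ with block columns $\ell_j(W)E$ and the matrix $V$ with block rows $E^T\tilde\ell_i(W)$ are therefore nonsingular. After a change to the monomial basis, $U$ is applied by Horner's rule and $V$ by forming successive products with $W$. Each costs $O(\nu z+\nu^2w)=O(\nu z)$ operations.

Let $\Psi=VWU$, so that $T^{-1}=DU\Psi^{-1}VDP$. The identity
$$
(i+j)\tilde\ell_i\ell_j=\tilde\pi\ell_j-\tilde\ell_i\pi
$$
shows that $(i+j)\Psi_{ij}$ is the difference of a block depending only on $j$ and a block depending only on $i$. With $\Xi=\operatorname{diag}(I,2I,\dots,\nu I)$, the matrix $\Xi\Psi+\Psi\Xi$ thus has rank at most $2w$. So does
$$
\Psi^{-1}(\Xi\Psi+\Psi\Xi)\Psi^{-1}=\Psi^{-1}\Xi+\Xi\Psi^{-1}.
$$
A rank factorization gives
$$
(\Psi^{-1})_{ij}=\frac{\Phi_i\Phi_j'}{i+j},\qquad\Phi_i\in\mathbb Q^{w\times2w},\quad\Phi_j'\in\mathbb Q^{2w\times w}.
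$$
This applies $\Psi^{-1}$ in $O(\nu w^2+\nu^2w)$ operations. All constants come from rational matrix powers, products, and eliminations of polynomial size. ∎

Let $\gamma=t$ if $A$ is marchable, $\gamma=t^2$ for other matrices with $d=2$, and $\gamma=t^{c_0}$ for $d=3$, where $c_0\ge1$ is a sufficiently large absolute constant. Assume from now on that $p\ge C\gamma$. Call a circuit *admissible* if its gain is at most $2^{C\gamma}$ and its setup with $p$ bits produces its constants to within $2^{C\gamma-p}$.

**Lemma 6.2.** *Box solver.* Let $R\subset\Omega$ be a box with sides at most $h\le s$. There is an admissible circuit that applies a matrix within $2^{-40t}$ of $A[R,R]^{-1}$. For $d=2$, its size is at most $Ch^2$ and its setup costs $Ch^3$. For $d=3$, these bounds are $Ch^{7/2}$ and $Ct^{c_0}$.

*Proof.* If $A$ is marchable, let $A'=A[R,R]$, take $e$ from the definition, and put $\beta=1/\Lambda$. Otherwise, take $e=(0,\dots,0,2)$ and $\beta=2^{-41t}$, and obtain $A'$ from $A[R,R]$ by inserting $\beta$ in every position $(x,x+e)$. For $d=3$, also round all entries to multiples of $\beta$. In all cases,
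$$
\|(A')^{-1}\|\le Ch^2,\qquad\|(A')^{-1}-A[R,R]^{-1}\|\le Ch^42^{-41t}\le2^{-40t}.
$$

Define
$$
R_-=\{y\in R:y-e\notin R\},\qquad R_+=\{x\in R:x+e\notin R\}.
$$
These sets have the same cardinality, which is at most $Ch^{d-1}$. For $x\in R\setminus R_+$, row $x$ of $A'$ has an entry of magnitude at least $\beta$ at $x+e$. Its other entries lie at points $y$ with $e\cdot y<e\cdot(x+e)$. Given $u=v$ on $R_-$, the equations $A'u=f$ outside $R_+$ therefore determine $u$ in order of increasing $e\cdot y$. This *march* has size $Ch^d$ and $O(h)$ stages, so its gain is at most $(C/\beta)^{Ch}$.

For $f=0$, define the shooting matrix $T$ by $Tv=(A'u)|_{R_+}$. Since $A'u$ vanishes outside $R_+$, we have $v=(A')^{-1}[R_-,R_+]\,Tv$. Thus $T$ is nonsingular and $\|T^{-1}\|\le Ch^2$.

To solve $A'u=f$, march from $v=0$ to obtain $u^0$. Then march again from $v=T^{-1}\big((f-A'u^0)|_{R_+}\big)$. By linearity, the second result satisfies all the equations.

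For $d=2$, store $T^{-1}$ as a dense matrix. The circuit has size $Ch^2$ and gain at most $2^{C\gamma}$. Computing $T$ by $O(h)$ marches and inverting it by QR costs $Ch^3$ operations. Lemma 2.1 and the bounds $\|T\|\le2^{C\gamma}$ and $\|T^{-1}\|\le Ch^2$ show that the resulting error is at most $2^{C\gamma-p}$.

For $d=3$, pad $T$ with an identity matrix to order $\nu w$, where $\nu=\lceil\sqrt h\rceil$ and $w=O(h^{3/2})$. A march applies $T$ in $Ch^3$ operations, so Lemma 6.1 applies $T^{-1}$ in $Ch^{7/2}$ operations. The entries of $A'$ have $O(t)$ bits and $h\le t^2$. All constants can therefore be computed exactly in a number of bit operations polynomial in $t$, and then rounded. Their bit lengths and the circuit size are polynomial in $t$, and hence so is the logarithm of the gain. ∎

**Lemma 6.3.** *Block solver.* Let $\tau_i$ be the smallest power of two that is at least $\max\{2^i,\log\sigma\}$. For each block $Q$ there are admissible circuits for a matrix $\widetilde G_Q$ and for symmetric matrices $F_{Q,i}$, $0\le i\le J$, such that
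$$
\|\widetilde G_Q-G_Q\|\le2^{-5t},\qquad\|F_{Q,i}-F_Q\|\le C2^{-10\tau_i}.
\tag{6.1}
$$
The circuit for $F_{Q,i}$ has size $C(\sigma\tau_i)^{d-1}$. That for $\widetilde G_Q$ has size $C\sigma^2$ if $d=2$ and $C\sigma^3t^{2/3}$ if $d=3$. The setup costs $C\sigma^2t\log^4t$ and $Ct^{c_0}$, respectively.

*Proof.* Let $Y$ be the outermost layer of points of $Q$. Let $X$ consist of $Y$ and the points of $Q$ with a coordinate divisible by $s$. Then $X$ lies in $O(\sigma/s)$ coordinate hyperplanes, and $Q\setminus X$ consists of at most $(\sigma/s)^d$ uncoupled boxes with sides less than $s$.

Let $G_0=A[Q\setminus X,Q\setminus X]^{-1}$ and $G_X=G_Q[X,X]$, both padded with zeros. Block elimination gives
$$
G_Q=G_0+\big(I-G_0A[Q,Q]\big)\,G_X\,\big(I-A[Q,Q]G_0\big).
\tag{6.2}
$$

The matrix $G_Q[X,X]$ is the inverse of the Schur complement of $A[Q,Q]$ on $X$, whose eigenvalues lie in $[c\sigma^{-2},C]$. Form this Schur complement with $O(s^{d-1})$ applications of Lemma 6.2 in each box, invert it by QR, and symmetrize. By Lemma 2.1, the result $\widehat G$ has error at most
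$$
\sigma^C\big(2^{-40t}+2^{C\gamma-p}\big)\le2^{-30t}.
$$

Apply Lemma 5.2 with $Z=X$ and $\tau=t$, and substitute the result and the box solvers into (6.2). This defines $\widetilde G_Q$, with error at most $\sigma^C2^{-10t}\le2^{-5t}$. The compressed part has size $C\sigma^dt^{d-1}/s$. The box solvers have total size $C\sigma^2$ for $d=2$ and $C\sigma^3\sqrt s$ for $d=3$. With (4.1), these are the stated sizes.

Next, $F_Q=A[\partial Q,Y]\,G_Q[Y,Y]\,A[Y,\partial Q]$. Applying Lemma 5.2 to the middle factor with $Z=Y$, $\mu=2d$, and $\tau=\tau_i$ defines $F_{Q,i}$. Each of these circuits connects a bounded number of admissible circuits in succession, so it is admissible.

For $d=2$, the box solvers and the Schur complement cost $C\sigma^2t$ operations. The inversion costs
$$
C|X|^3\le C\sigma^6/t^3\le C\sigma^2t\log^4t .
$$
The compressions cost $C\sigma^2|X|+C\sigma^2\sum_i\tau_i\le C\sigma^2t\log^2t$. For $d=3$, every step has cost polynomial in $t$, with an absolute exponent. ∎

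## 7. Convergence Theory: Multilevel Cycle

**Theorem 7.1.** *The cycle $\mathcal C_t$.* Let $A$ satisfy (A1)–(A3), and let $t\ge2$. Put $\gamma=t$ if $d=2$ and $A$ is marchable, $\gamma=t^2$ otherwise for $d=2$, and $\gamma=t^{c_0}$ for $d=3$. If the setup and the cycle use $p\ge C(\gamma+\log n)$ bits, then for every $r$ the computed output $y$ satisfies
$$
\|y-A^{-1}r\|_A\le2^{-t}\|A^{-1}r\|_A .
$$
For $d=2$, the cycle costs at most $Cn$ operations and the setup at most $Cnt\log^4t$. For $d=3$, these costs are at most $Cnt^{2/3}$ and $Cnt^{c_0}$. The constant $C$ depends only on $\Lambda$.

*Proof.* If $N\le s$, the claim follows from Lemma 6.2 with $h=N$ and Lemma 2.1. Assume that $N>s$. We first analyze the circuit in exact arithmetic with its exact constants, and account for rounding at the end.

*Interface matrices.* For $v$ on $\Gamma$, apply the Poincaré inequality to $Hv$ on each closed interior block. The closure of every other block has a face on which $Hv$ vanishes, so the Friedrichs inequality applies there. The closed blocks have bounded overlap, and hence
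$$
\sum_Q\|(I-\Pi_Q)v_{\partial Q}\|^2\le C\sigma^2\langle LHv,Hv\rangle\le C\sigma^2\|v\|_S^2.
\tag{7.1}
$$
By (4.4), $S-S_i=\sum_Q(I-\Pi_Q)(F_{Q,i}-F_Q)(I-\Pi_Q)$. Thus $\Delta_i=S^{-1/2}S_iS^{-1/2}-I$ satisfies
$$
\|\Delta_i\|\le C\sigma^22^{-10\tau_i}\le2^{-2^i-4}.
\tag{7.2}
$$

*Interface solver.* Put $\widehat B_i=S^{1/2}B_iS^{1/2}$ and $e_i=2^{-2^i-1}$. We claim that
$$
\|I-\widehat B_i\|\le e_i,\qquad0\le i\le J.
\tag{7.3}
$$
By (4.5) and (7.2), the eigenvalues of $MS_0$ lie in $[c,C]$. We can therefore choose $\omega$ and $\nu_0$ so that the symmetric matrix $B_0$ satisfies $\frac78S_0^{-1}\preceq B_0\preceq\frac98S_0^{-1}$. Since $\|\Delta_0\|\le1/32$, this proves (7.3) for $i=0$.

For $i\ge1$, Algorithm 4.1 gives
$$
I-\widehat B_i=(I-\widehat B_{i-1})^2+\widehat B_{i-1}\Delta_i\widehat B_{i-1}.
$$
Here $\|\widehat B_{i-1}\|\le2$ and $\|\Delta_i\|\le e_{i-1}^2/4$. The right side thus has norm at most $2e_{i-1}^2=e_i$, which proves (7.3).

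*The cycle.* Let $H_1$ extend $v$ to each block by
$$
(m_Q^Tv_{\partial Q})\mathbf 1-\widetilde G_QA[Q,\partial Q](I-\Pi_Q)v_{\partial Q},
$$
and define $H_2$ in the same way with $\widetilde G_Q^T$. Algorithm 4.2 applies the matrix
$$
\mathcal C_t=\sum_Q\widetilde G_Q+H_1B_JH_2^T .
$$
By (4.3), the same extension formula with $G_Q$ gives $H$. Hence (6.1) and (7.1) imply
$$
\|A^{1/2}(H_j-H)S^{-1/2}\|\le C\sigma2^{-5t},\qquad j=1,2.
$$
The matrix $A^{1/2}HS^{-1/2}$ is an isometry. Comparing with (4.2) and using (7.3), we obtain
$$
\|A^{1/2}(\mathcal C_t-A^{-1})A^{1/2}\|\le e_J+C\sigma2^{-5t}\le\tfrac34\,2^{-t}.
\tag{7.4}
$$

*Cost.* One application of $B_J$ uses $S_i$ at most $C2^{J-i}$ times. It also uses $O(t)$ vector operations and products with $M$. By Lemma 6.3, its cost is at most
$$
\frac{Cn}{\sigma}\sum_{i=0}^J2^{J-i}\big(2^i+\log\sigma\big)^{d-1}\le
\begin{cases}Cn\,t\log t/\sigma\le Cn,&d=2,\\[2pt] Cn\,t^2/\sigma\le Cnt^{2/3},&d=3.\end{cases}
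$$
The rest of the cycle consists of two applications of each $\widetilde G_Q$ and $O(n)$ further operations. There are at most $Cn/\sigma^d$ blocks, so Lemma 6.3 gives the remaining operation counts.

*Rounding.* The circuits for $B_0$, $S_i$, and $\widetilde G_Q$ have gain at most $(n2^\gamma)^C$. We must check that the recursion in Algorithm 4.1 does not compound this bound.

Consider the vectors passed between calls in that recursion. Measure residuals in the $S^{-1}$ norm and corrections in the $S$ norm. By (7.2) and (7.3), every $B_i$ and $S_i$ has norm at most $2$ between these spaces. Let $\alpha_i\ge1$ bound both the effect of the input of $B_i$ on any such vector inside it and the effect of any such vector on its output. Since $B_i$ consists of two calls to $B_{i-1}$, one product with $S_i$, and two vector additions, we have $\alpha_0\le2$ and $\alpha_i\le C\alpha_{i-1}$. Thus $\alpha_J\le t^C$.

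For any two such vectors, consider the smallest call that contains both. This bounds the effect of the earlier one on the later one by $C\alpha_J^2$. A node inside a call to $B_0$ or $S_i$ interacts with the rest of the circuit only through the input and output of that call. The norms used here are equivalent to the maximum norm within factors $n^C$. Therefore $B_J$, and with it the whole cycle, has gain at most $(n2^\gamma)^C$.

The setup supplies all constants to within $2^{C\gamma-p}$. Lemma 2.1 and the same norm equivalences now give
$$
\|y-\mathcal C_tr\|_A\le(n2^\gamma)^C\,2^{-p}\,\|A^{-1}r\|_A .
$$
For $p\ge C(\gamma+\log n)$, this is at most $\frac142^{-t}\|A^{-1}r\|_A$. Adding (7.4) proves the theorem. ∎

**Remark 7.2.** *Why the exchange works.* For a marchable matrix, marching across a box of side $t$ costs $O(1)$ operations per unknown and loses $O(t)$ bits. The box communicates with the far field through $O(t)$ numbers at $t$-bit accuracy, so a dense coupling matrix also costs $O(1)$ per unknown. The instability of marching and the cost of compression therefore balance at the same length scale. The rank exponent $d-1$ is what makes this balance possible.

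## 8. Convergence Theory: Iterative Refinement

**Theorem 8.1.** *Cost of $k$ bits.* Let $A$ satisfy (A1)–(A3), and let $k\ge2$ be an integer. For every $b$, iterative refinement with a suitable cycle $\mathcal C_t$ computes $x$ with
$$
\|x-A^{-1}b\|_A\le2^{-k}\|A^{-1}b\|_A .
$$
The method is deterministic and uses floating point numbers of at most $C(k+\log n)$ bits throughout. Each of the following operation counts can be achieved, with $C$ depending only on $\Lambda$.

1. If $d=2$ and $A$ is marchable, the cost is $Cn$ per right-hand side, after a setup of $Cnk\log^4k$ operations that depends only on $A$ and $k$. The solution phase stores $Cn$ numbers.
2. If $d=2$, the cost including the setup is $Cn\sqrt k\log^2k$.
3. If $d=3$, the cost including the setup is $Cnk^{1-c_1}$, where $c_1=1/(6c_0)$.

*Proof.* Choose $\varepsilon$ and $\bar\varepsilon$ so that $\chi\le2^{-k-2}$ in (3.2). This requires $O(k+\log n)$ bits. For $2\le t\le k$, Theorem 7.1 gives $\rho+\chi\le2^{1-t}$. Thus $\lceil(k+1)/(t-1)\rceil=O(k/t)$ cycles reduce the relative error to at most $2^{-k}$. Each residual and update costs $O(n)$ operations.

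For the first claim, take $t=k$. The number of cycles is bounded, $\gamma=k$, and the circuit has size $Cn$.

For the second, take $t=\max\{2,\lfloor\sqrt k/\log^2k\rfloor\}$. Then $\gamma\le t^2\le Ck$, and the total cost is
$$
Cn\big(t\log^4t+k/t\big)\le Cn\sqrt k\log^2k .
$$

For the third, take $t=\max\{2,\lfloor k^{1/(2c_0)}\rfloor\}$. Then $\gamma=t^{c_0}\le C\sqrt k$, and the total cost is
$$
Cn\big(t^{c_0}+kt^{-1/3}\big)\le Cnk^{1-1/(6c_0)}.\qquad∎
$$

**Remark 8.2.** *Interpreting the counts.* The word length $O(k+\log n)$ is of the order already required by the limiting accuracy $\kappa^{1/2}\varepsilon$ of [19]. In the first case, a solve costs a constant multiple of one residual evaluation at that word length, in both operations and storage. This order is optimal, since the solution has $n$ entries. The second and third cases improve the count of floating point operations. We make no claim that they improve the count of bit operations.

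## 9. Conclusions

For nearest-neighbor diffusion matrices of bounded contrast on square and cubic grids, the operation count of a multilevel solver need not be proportional to the number of bits it gains. In two dimensions, a cycle of $O(n)$ operations can have any prescribed convergence factor, at the price of more precision and more setup. For marchable matrices the precision grows only in proportion to the bits gained. After setup, the linear cost of full multigrid is then available for rough coefficients, arbitrary right-hand sides, and any accuracy. With the setup counted, the cost is sublinear in the number of bits in both two and three dimensions.

The results are asymptotic. We have not optimized or tested the constants, and the exponent $c_1$ is small. Unstructured meshes and unbounded contrast are not covered. It remains open whether the setup can be made linear as well, and whether a cycle with cost independent of its convergence factor exists in three dimensions.
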